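# A Short Proof of Mean-Square Consistency for the Kernel Spectral Estimator of Stationary Random Closed Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given for the theorem of Böhm, Heinrich and Schmidt on kernel estimation of the spectral density of a stationary random closed set observed in growing boxes. The covariance function and the fourth-order cumulant density are assumed to be absolutely integrable, the kernel is bounded with bounded support, and the bandwidth conditions are those of the original theorem. One application of Schwarz's inequality both bounds the variance and removes the sampling window from the limiting covariance. What remains is evaluated exactly by Parseval's formula. No continuity of the kernel is needed.

*Keywords:* Stationary random set; spectral density; kernel estimator; lag window; mean-square consistency

*AMS subject classification:* 60D05; 62G20; 62M15

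## 1 Introduction

Let a stationary random closed set $\Xi\subset\mathbb R^d$ with volume fraction $p$ be observed in boxes $W_n$ whose shortest edge $a_n$ tends to infinity. To estimate its spectral density $f(x)$, Böhm, Heinrich and Schmidt [3] use the smoothed periodogram

$$
\widehat f_n(x)=\frac1{b_n^d|W_n|}\int_{\mathbb R^d}k\Big(\frac{x-\xi}{b_n}\Big)\Big|\int_{W_n}(\mathbf 1_\Xi(t)-p)\,e^{i\langle \xi,t\rangle}dt\Big|^2d\xi , \tag{1.1}
$$

where $k$ is a bounded kernel with bounded support, $b_n\to0$ and $b_n^d|W_n|\to\infty$. Their main theorem assumes absolutely integrable cumulant densities of orders two and four. It states that $\widehat f_n(x)$ is mean-square consistent, with variance $O(1/(b_n^d|W_n|))$. If $b_na_n\to\infty$ and $k$ is almost everywhere continuous, it also identifies the limit of the normalized covariances.

These statements are proved here with an explicit variance bound and without the continuity assumption; see Theorems 3.1 and 3.2. Apart from elementary integration theory, only Parseval's formula is used.

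Up to a negligible term, the normalized covariance is the value $J_n(r_n)$ of a linear functional $J_n$ at a function $0\le r_n\le1$ which measures the overlap of translates of $W_n$. A single inequality shows that $J_n(r_n)$ is bounded and that, if $b_na_n\to\infty$, $J_n(1-r_n)$ tends to zero. The value $J_n(1)$ does not involve the window and is computed exactly.

The starting point is the classical lag-window calculation of Bartlett [2] and Parzen [6]. The idea of replacing an overlap volume by the full volume comes from Kac's treatment of truncated convolution operators [4]. What is offered here is the short route from these ideas to the theorem, through inequality (3.9). A comparison with the earlier proofs is made at the end of Section 3.3.

It is also asserted in [3], with the proof omitted because of its length, that $p$ may be replaced by the empirical volume fraction. A brief proof of this is added in Section 3.4. The central limit theorem sketched in the appendix of [3] is not treated.

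## 2 Preliminaries

Integrals without a stated domain extend over $\mathbb R^d$. The origin is $o$, Lebesgue measure is $|\cdot|$, and $\|\cdot\|_r$ is the $L^r$-norm.

For a stationary random closed set (RACS) $\Xi$ with $p=\mathbb P(o\in\Xi)$, put $X(t)=\mathbf 1_\Xi(t)-p$. This random field is stationary, centered, bounded and jointly measurable. Its *covariance function* $c(h)=\mathbb EX(o)X(h)$ is even. If

$$
C_2=\int|c(h)|\,dh<\infty, \tag{2.1}
$$

then the *spectral density*

$$
f(x)=\int c(h)\,e^{i\langle x,h\rangle}dh=\int c(h)\cos\langle x,h\rangle\,dh \tag{2.2}
$$

is real, even, bounded and continuous. The *fourth-order cumulant density* $c^{(4)}$ is defined by

$$
\begin{aligned}
\operatorname{Cov}\big(X(t_1)X(t_2),X(t_3)X(t_4)\big)={}&c^{(4)}(t_1,t_2,t_3,t_4)\\
&+c(t_3-t_1)\,c(t_4-t_2)+c(t_4-t_1)\,c(t_3-t_2).
\end{aligned}\tag{2.3}
$$

It is symmetric in its arguments and invariant under their common translation. The second integrability condition is

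$$
C_4=\iiint|c^{(4)}(o,u,v,w)|\,du\,dv\,dw<\infty. \tag{2.4}
$$

Write $\mathcal Fg(h)=\int g(\xi)e^{i\langle\xi,h\rangle}d\xi$. *Parseval's formula* (see [7], Chapter I) states that for $g_1,g_2\in L^1\cap L^2$ the transforms are square integrable and

$$
\int\overline{\mathcal Fg_1(h)}\,\mathcal Fg_2(h+z)\,dh=(2\pi)^d\int\overline{g_1(\xi)}\,g_2(\xi)\,e^{i\langle\xi,z\rangle}d\xi,\qquad z\in\mathbb R^d. \tag{2.5}
$$

## 3 Kernel estimation

### 3.1 The model and its lag representation

Let $W_n=[0,a_1^{(n)}]\times\dots\times[0,a_d^{(n)}]$ and $a_n=\min_ja_j^{(n)}>0$. The windows and the bandwidths $b_n>0$ are assumed to satisfy

$$
a_n\to\infty,\qquad b_n\to0,\qquad b_n^d|W_n|\to\infty. \tag{3.1}
$$

The kernel is a measurable function $k:\mathbb R^d\to\mathbb R$ such that, for some $R>0$,

$$
\sup_w|k(w)|<\infty,\qquad k(w)=0\ \text{ for }\|w\|>R,\qquad\int k(w)\,dw=1. \tag{3.2}
$$

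It need not be even or nonnegative. In calculations we write $W=W_n$ and $b=b_n$.

The window will enter through the *overlap fraction*

$$
\rho_n(z_1,\dots,z_m)=\frac{|W\cap(W-z_1)\cap\dots\cap(W-z_m)|}{|W|}\in[0,1].
$$

A shift by $z=(z^{(1)},\dots,z^{(d)})$ moves at most the fraction $\sum_j|z^{(j)}|/a_j^{(n)}$ of $W$ out of $W$. Hence

$$
1-\rho_n(z_1,\dots,z_m)\le\frac{\sqrt d}{a_n}\big(\|z_1\|+\dots+\|z_m\|\big). \tag{3.3}
$$

Since $X$ is real, the squared modulus in (1.1) equals $\int_W\int_WX(s)X(t)\cos\langle\xi,s-t\rangle\,ds\,dt$. Substituting $\xi=x-bw$ gives

$$
\widehat f_n(x)=\frac1{|W|}\int_W\int_Wq_x(s-t)X(s)X(t)\,ds\,dt,\qquad q_x(h)=\int k(w)\cos\langle x-bw,h\rangle\,dw. \tag{3.4}
$$

The *lag window* $q_x$, which depends on $n$, is real and even. With $\kappa=\mathcal Fk$, it is the real part of $e^{-i\langle x,h\rangle}\kappa(bh)$. Consequently,

$$
|q_x(h)|\le|\kappa(bh)|\le\|k\|_1,\qquad q_x=\mathcal Fk_x,\quad\text{where } k_x(\xi)=\frac1{2b^d}\Big[k\Big(\frac{x-\xi}b\Big)+k\Big(\frac{x+\xi}b\Big)\Big]. \tag{3.5}
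$$

### 3.2 Asymptotic unbiasedness

The bias is handled essentially as in [3]. The argument is included for completeness.

**Theorem 3.1** *Let $\Xi$ be a stationary RACS, and suppose that* (2.1), (3.1) *and* (3.2) *hold. Then $\mathbb E\widehat f_n(x)\to f(x)$ for every $x\in\mathbb R^d$.*

**Proof** By (3.4), $\mathbb E\widehat f_n(x)=\int q_x(h)\rho_n(h)c(h)\,dh$. The integrand is dominated by $\|k\|_1|c(h)|$. By (3.1)–(3.3), it tends to $c(h)\cos\langle x,h\rangle$. Dominated convergence and (2.2) give the assertion. $\square$

### 3.3 Mean-square consistency

The following result contains Theorem 3.2 of [3]. Put $M=(2\pi)^dC_2^2\|k\|_2^2$.

**Theorem 3.2** *Let $\Xi$ be a stationary RACS, and suppose that* (2.1), (2.4), (3.1) *and* (3.2) *hold. Then, for all $n$ and all $x\in\mathbb R^d$,*

$$
b_n^d|W_n|\operatorname{Var}\widehat f_n(x)\le2M+C_4\|k\|_1^2\,b_n^d, \tag{3.6}
$$

*and $\mathbb E(\widehat f_n(x)-f(x))^2\to0$. If moreover $b_na_n\to\infty$, then for all $x,y\in\mathbb R^d$,*

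$$
\lim_{n\to\infty}b_n^d|W_n|\operatorname{Cov}\big(\widehat f_n(x),\widehat f_n(y)\big)=(2\pi)^df^2(x)\times
\begin{cases}
0,&x\ne\pm y,\\
\int k^2(w)\,dw,&x=y\ne o,\\
\int k(w)k(-w)\,dw,&x=-y\ne o,\\
\int k(w)\big(k(w)+k(-w)\big)\,dw,&x=y=o.
\end{cases}\tag{3.7}
$$

**Proof** By (3.4), the normalized covariance is obtained by multiplying (2.3) by $b^d|W|^{-1}q_x(t_2-t_1)\,q_y(t_4-t_3)$ and integrating over $W^4$. By (2.4) and (3.5), the cumulant contributes a term $\varepsilon_n$ with $|\varepsilon_n|\le C_4\|k\|_1^2b^d$. The two products contribute equally, because $q_y$ is even and $t_3,t_4$ can be interchanged. In the first product put $(t_1,t_2,t_3,t_4)=(t,\,t+h,\,t+u,\,t+h+v)$ and integrate over $t$. This yields

$$
b^d|W|\operatorname{Cov}\big(\widehat f_n(x),\widehat f_n(y)\big)=J_n(r_n)+\varepsilon_n, \tag{3.8}
$$

where $r_n(h,u,v)=\rho_n(h,u,h+v)$ and, for measurable $\varphi:\mathbb R^{3d}\to[0,1]$,

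$$
J_n(\varphi)=2b^d\iiint\varphi(h,u,v)\,q_x(h)\,q_y(h+v-u)\,c(u)\,c(v)\,dh\,du\,dv.
$$

Consider the measure $d\mu=|\kappa(h)|^2|c(u)c(v)|\,dh\,du\,dv$. It does not depend on $n$, and by (2.5) its total mass is $M$. Apply Schwarz's inequality, with weight $b^d|c(u)c(v)|$, to the two factors $\varphi(h,u,v)|q_x(h)|$ and $|q_y(h+v-u)|$. Then use the bound in (3.5), and take $bh$ and $b(h+v-u)$, respectively, as new variables in place of $h$. It follows that $J_n(\varphi)$ converges absolutely and

$$
|J_n(\varphi)|\le2\Big(M\int_{\mathbb R^{3d}}\varphi^2(h/b,u,v)\,d\mu\Big)^{1/2}. \tag{3.9}
$$

The choice $\varphi=r_n$ gives $|J_n(r_n)|\le2M$, which proves (3.6). Mean-square consistency follows from (3.1) and Theorem 3.1.

Now let $b_na_n\to\infty$ and choose $\varphi=1-r_n$. By (3.3), for fixed $h,u,v$,

$$
1-r_n(h/b,u,v)\le\sqrt d\,\Big(\frac{2\|h\|}{b\,a_n}+\frac{\|u\|+\|v\|}{a_n}\Big)\longrightarrow0.
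$$

Since $\mu$ is finite, (3.9) and bounded convergence show that $J_n(1)-J_n(r_n)\to0$.

It remains to compute $J_n(1)$. Integrate over $h$ by (2.5) and (3.5), and then over $u$ and $v$ by (2.2). The result is

$$
\begin{aligned}
J_n(1)&=2(2\pi)^db^d\int k_x(\xi)\,k_y(\xi)\,f^2(\xi)\,d\xi\\
&=(2\pi)^d\int f^2(x-bw)\,k(w)\Big[k\Big(\frac{y-x}b+w\Big)+k\Big(\frac{y+x}b-w\Big)\Big]dw.
\end{aligned}\tag{3.10}
$$

For the second line, the two summands of $k_x$ contribute equally because $k_yf^2$ is even, and we have put $\xi=x-bw$ in the first of them.

Only $\|w\|\le R$ matters in (3.10), and there $f^2(x-bw)\to f^2(x)$ uniformly. The first term in brackets equals $k(w)$ if $y=x$, and otherwise vanishes as soon as $2Rb<\|y-x\|$. The second equals $k(-w)$ if $y=-x$, and otherwise vanishes as soon as $2Rb<\|y+x\|$. This proves (3.7). $\square$

The proof in [3] also begins with (2.3) and bounds the cumulant term in the same way, but it continues in the frequency domain with two oscillatory integrals. The variance bound is derived from the product formula for the Fourier transform of a box. The limit requires a second representation with coordinatewise rescaling, the value of Fejér's integral $\int_{\mathbb R}|e^{ir}-1|^2r^{-2}dr$, and a passage to the limit inside $k$, which is where continuity is used. The proof above never transforms the window, so these steps do not arise.

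For $d=1$, the lag-window method of Parzen [6] (see also [1], Chapter 9) reaches an identity of the type (3.8). As usually presented, it then truncates the lags, removes the shift $v-u$ from the envelope of the lag window by continuity, and disposes of the oscillating terms case by case through a Riemann–Lebesgue argument. These three approximations are unnecessary here. Inequality (3.9) holds regardless of the shift and the frequencies, and both are retained in the exact formula (3.10).

Notice also that only the square integrability of $\kappa$ is needed for $\mu$ to be finite. Results for compactly supported lag windows on $\mathbb R^d$, such as those in [5], do not apply to (1.1): under (3.2) the function $\kappa$ never has compact support, and it need not be integrable.

### 3.4 Estimated volume fraction

This section is not needed for Theorem 3.2. Let $\widetilde f_n(x)$ be defined by (1.1) with $\widehat p_n=|\Xi\cap W_n|/|W_n|$ in place of $p$.

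**Theorem 3.3** *Under* (2.1), (2.4), (3.1) *and* (3.2),

$$
\sup_{x\in\mathbb R^d}\mathbb E\big(\widetilde f_n(x)-\widehat f_n(x)\big)^2=O\big((b_n^d|W_n|)^{-2}\big). \tag{3.11}
$$

*Consequently, $\widetilde f_n(x)$ is asymptotically unbiased and mean-square consistent, and $\limsup_nb_n^d|W_n|\operatorname{Var}\widetilde f_n(x)\le2M$. If $b_na_n\to\infty$, then* (3.7) *holds for $\widetilde f_n$ as well.*

**Proof** For bounded measurable $g:W\to\mathbb R$ put $S(g)=\int_Wg(t)X(t)\,dt$. From (2.3) and $2|g(t_1)g(t_2)|\le g^2(t_1)+g^2(t_2)$ we obtain, with norms taken on $W$,

$$
\mathbb ES(g)^4\le3C_2^2\|g\|_2^4+C_4\|g\|_\infty^2\|g\|_2^2. \tag{3.12}
$$

Let $m(s)=\int_Wq_x(s-t)\,dt$, and let $\overline m$ be its average over $W$. Since $\mathbf 1_\Xi-\widehat p_n=X-S(1)/|W|$, expanding the quadratic form (3.4) gives

$$
\widetilde f_n(x)-\widehat f_n(x)=|W|^{-2}\,S(1)\,S(\overline m-2m). \tag{3.13}
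$$

Schwarz's inequality and (3.5) show that $\|m\|_\infty\le\|\kappa\|_2\,b^{-d/2}|W|^{1/2}$. Since $m=\mathcal F\big(k_x\overline{\mathcal F\mathbf 1_W}\big)$, two applications of (2.5) show that $\|m\|_2\le(2\pi)^d\|k\|_\infty b^{-d}|W|^{1/2}$. On $W$, each of these two norms of $\overline m-2m$ is at most three times the corresponding norm of $m$. Both are therefore $O(b^{-d}|W|^{1/2})$, uniformly in $x$. By (3.12),

$$
\mathbb ES(1)^4=O(|W|^2),\qquad\mathbb ES(\overline m-2m)^4=O(b^{-4d}|W|^2).
$$

Schwarz's inequality in (3.13) now yields (3.11). In particular, $(b^d|W|)^{1/2}\big(\widetilde f_n(x)-\widehat f_n(x)\big)\to0$ in mean square, so the remaining assertions follow from Theorems 3.1 and 3.2. $\square$

## References

[1] Anderson, T.W. (1971) *The Statistical Analysis of Time Series*. J. Wiley & Sons, New York.

[2] Bartlett, M.S. (1946) On the theoretical specification and sampling properties of autocorrelated time-series. *Suppl. J. Roy. Statist. Soc.* **8**, 27–41.

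[3] Böhm, S., Heinrich, L. and Schmidt, V. (2004) Kernel estimation of the spectral density of stationary random closed sets. *Aust. N. Z. J. Stat.* **46**, 41–51. (Cited here in the preprint version of October 9, 2002.)

[4] Kac, M. (1954) Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.* **21**, 501–509.

[5] Kartsioukas, R., Stoev, S. and Hsing, T. (2023) Spectral density estimation of function-valued spatial processes. arXiv:2302.02247.

[6] Parzen, E. (1957) On consistent estimates of the spectrum of a stationary time series. *Ann. Math. Statist.* **28**, 329–348.

[7] Stein, E.M. and Weiss, G. (1971) *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press, Princeton.
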